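\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}
\usepackage[nameinlink,capitalize,noabbrev]{cleveref}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\TM}{\mathsf{T}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\sn}{\mathsf{s}}
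\newcommand{\co}{\operatorname{co}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\dec}{\operatorname{dec}}

\title{Undecidability of Stability for Continuous-Time Switched Linear Systems and Linear Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper proves that no algorithm decides whether a continuous-time switched
linear system (SLS) with rational coefficients is asymptotically stable under
arbitrary switching. The problem stays undecidable when the dimension and the
number of modes are fixed, the Euclidean norm never increases, and every convex
combination of the modes is Hurwitz. Equivalently, one cannot decide whether some
step-size $\alpha>0$ brings the joint spectral radius (JSR) of a finite family
$\{I+\alpha B_i\}$ below one. The construction is then realized by Q-learning
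with linear function approximation. For every rational discount factor, it is
undecidable whether the $\epsilon$-greedy modes have a JSR certificate at some
step-size. It is also undecidable whether the sampled algorithm, with or without
heavy-ball momentum, converges almost surely under all $\epsilon$-soft
exploration rules. The proof shows that the norm-preserving trajectories of a
dissipative SLS can be forced to solve arbitrary polynomial
differential-algebraic equations.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Tabular Q-learning converges under every behavior rule that keeps
exploring~\citep{watkins1992,tsitsiklis1994}. With linear function approximation
this guarantee is lost, and the iterates can diverge~\citep{baird1995}. Many
sufficient conditions for convergence are known, and one would like an exact
criterion that can be checked from the problem data. A natural route writes the
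mean recursion as a switched linear system (SLS) with modes $I+\alpha B_\pi$
indexed by policies~\citep{leehe2020}. The heavy-ball analysis of
Lee~\citep{lee2026} takes this route. Its finite-time bound assumes that the
joint spectral radius (JSR) of such modes is below one for some step-size
$\alpha>0$.

An assumption of this form holds exactly when the continuous-time system
\begin{equation}
  \dot x(t)=B(t)x(t),\qquad B(t)\in\cB=\{B_1,\ldots,B_M\},
  \label{eq:sls}
\end{equation}
is stable under arbitrary switching. Characterizing this property is the first of
the basic problems of switched systems listed by Liberzon and
Morse~\citep{liberzonmorse1999}; see also~\citep{shorten2007,lin2009}. It is known
to be NP-hard~\citep{gurvits2009}. To our knowledge, its decidability has
remained open.

This paper shows that it is undecidable (\Cref{thm:main}). The families in the
proof have a fixed size and are close to stable: no trajectory grows, and every
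constant convex combination of the modes is Hurwitz. It follows that stable
families can require step-sizes smaller, and polynomial Lyapunov functions of
degree larger, than any computable bound (\Cref{cor:no-bound}).

For the proof, we damp some coordinates and let everything else act by rotations.
Stability fails only if some trajectory keeps the damped coordinates at zero
forever. To do so, the averaged switching signal must cancel every input to those
coordinates, which forces it to equal a prescribed function of the state. Since
the signal also multiplies the state, a linear system can in this way impose
polynomial equations on its own trajectories. We choose equations that have a
solution for all time precisely when a given Turing machine can run forever from
some configuration.

We then realize these families by Q-learning with linear function approximation
(\Cref{thm:jsr-q,thm:sampled}), where the modes switch because the behavior
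policy changes the sampling weights. For fixed sampling weights,
\Cref{prop:fixed} shows by a simpler argument that convergence of the
deterministic recursion is undecidable, with or without the residual weighting
correction of~\citep{lee2026}. We do not settle whether the JSR certificate is
decidable for fixed sampling weights. Nor do we settle the discrete-time question
of whether the JSR of a given finite rational family is below one.

\section{Related work}
\label{sec:related}

A stable SLS has a polyhedral and a polynomial common Lyapunov function, and its
Euler discretization is stable for small steps~\citep{molchanov1989}. Stability
can therefore be confirmed in finite time whenever it holds. Planar systems with
two modes have an explicit criterion~\citep{boscain2002}, although even there the
degree of a polynomial Lyapunov function has no uniform bound~\citep{mason2006}.
Complexity results for polytopes of matrices are collected in~\citep{vlassis2014}.

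In discrete time, Blondel and Tsitsiklis~\citep{blondel2000} proved that it is
undecidable whether the JSR is at most one. Their theorem separates growth from
its absence, whereas asymptotic stability requires separating decay from its
absence. For discrete-time families that do not increase the Euclidean norm,
asymptotic stability is in fact decidable, by the finiteness theorem of Lagarias
and Wang~\citep{lagarias1995}. \Cref{thm:main} shows that the continuous-time
analogue is false. Undecidability is also known for membership in semigroups of
matrix exponentials~\citep{ouaknine2019}, and for the stability of discrete-time
piecewise affine and saturated systems~\citep{bbkpt2001,bbkt2001}. In the latter
systems the state selects the mode, so a computation can be written directly into
the dynamics. In~\eqref{eq:sls} every mode is available at every state.

Several ingredients below are borrowed. Balde, Jouan and Naciri~\citep{balde2016}
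related stability under a common weak quadratic Lyapunov function to the
observability of a bilinear system, and \Cref{lem:lossless} is a version of their
observation. The use of Hooper's theorem~\citep{hooper1966} for stability
questions is due to~\citep{bbkpt2001}. The Cantor-set encoding of tapes
follows~\citep{moore1990}, and alternating between two registers
follows~\citep{branicky1995}. Testing integrality with trigonometric differential
equations goes back at least to~\citep{adler1969}, and coding a finite set by
divisibility is G\"odel's device. The new step is \Cref{prop:compiler}, which
turns a polynomial differential-algebraic system into a finite linear family.

For Q-learning with linear function approximation, sufficient conditions for
convergence appear in~\citep{melo2008,leehe2020,lee2026}, and a boundedness result
for a modified softmax exploration rule appears in~\citep{meyn2024}. Sliding modes
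caused by $\epsilon$-greedy exploration are studied in~\citep{gopalan2022}.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $e_i$ for a
standard basis vector, $\mathbf 1$ for the all-ones vector, and $\co(\cB)$ for the
convex hull of $\cB$. A matrix is Hurwitz if its eigenvalues have negative real
parts. We set $I+\alpha\cB:=\{I+\alpha B:B\in\cB\}$. For vectors $b$ and $c$, the
skew-symmetric matrix $b\wedge c$ is
\[
  b\wedge c:=bc^\top-cb^\top,
  \qquad\text{so that}\qquad
  (b\wedge c)x=(c^\top x)\,b-(b^\top x)\,c .
\]

\subsection{Switched linear systems}

A \emph{switching signal} for a finite family $\cB$ is a piecewise constant map
$B:[0,\infty)\to\cB$ with finitely many jumps in each bounded interval. A
\emph{relaxed signal} is a measurable map into $\co(\cB)$. Trajectories are
absolutely continuous and satisfy $\dot x=B(t)x$ almost everywhere.

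\begin{definition}
The family $\cB$ is \emph{stable} if there are $C,\lambda>0$ such that
$\|x(t)\|\le Ce^{-\lambda t}\|x(0)\|$ for every trajectory of every switching
signal. It is \emph{dissipative} if there is an orthogonal projection $J$ with
$B+B^\top=-2J$ for all $B\in\cB$. In that case, a \emph{lossless trajectory} is a
nonzero trajectory of a relaxed signal with $Jx(t)=0$ for all $t\ge0$.
\end{definition}

The next lemma reduces the stability of a dissipative family to the absence of
lossless trajectories. It also shows that exponential stability and mere
convergence to zero coincide for these families.

\begin{lemma}
\label{lem:lossless}
Let $\cB$ be dissipative. If it has no lossless trajectory, then it is stable. If
it has one, then some switching signal has a trajectory that is bounded away from
zero.
\end{lemma}
\begin{proof}
Under every relaxed signal, $\frac{d}{dt}\|x\|^2=-2\|Jx\|^2$. Hence transition
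matrices have norm at most one, and a nonzero trajectory is lossless exactly when
its norm is constant.

If the supremum of the norms of the transition matrices over some horizon is
below one, then $\cB$ is stable. Otherwise, for each $k\ge1$ there is a trajectory
with $\|x^{(k)}(0)\|=1$ and $\|x^{(k)}(k)\|\ge1-1/k$. By \Cref{lem:relaxation}(i),
a subsequence converges locally uniformly to a trajectory of a relaxed signal.
The limit has constant norm one, so it is lossless.

Now let $x$ be lossless with norm one. By \Cref{lem:relaxation}(ii), there is a
switching signal whose transition matrix on each interval $[k,k+1]$ is within
$2^{-k-2}$ of that of the relaxed signal. Its trajectory $\tilde x$ from $x(0)$
satisfies $\|\tilde x(k)-x(k)\|\le1/2$ for all $k$. Since $\|\tilde x\|$ is
nonincreasing, it never falls below $1/2$.
\end{proof}

\subsection{Joint spectral radius and Lyapunov certificates}

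The JSR of a finite family $\mathcal H$ is
\[
  \rho(\mathcal H):=\lim_{k\to\infty}\ \max_{A_1,\ldots,A_k\in\mathcal H}
  \|A_k\cdots A_1\|^{1/k}.
\]
The facts about it that we use are listed in \Cref{lem:jsr-facts}. The following
standard interpolation is also used in~\citep{lee2026}.

\begin{lemma}
\label{lem:norm}
Suppose that $\rho(I+\bar\alpha\cB)<1$ for some $\bar\alpha>0$. Then there are a
norm $q$ and a constant $a>0$ such that
\begin{equation}
  q((I+\alpha B)x)\le(1-a\alpha)q(x)
  \qquad\text{for all }x,\quad B\in\co(\cB),\quad 0\le\alpha\le\bar\alpha .
  \label{eq:norm}
\end{equation}
In particular, $\rho(I+\alpha\cB)<1$ for $0<\alpha\le\bar\alpha$, and $\cB$ is
stable.
\end{lemma}
\begin{proof}
By \Cref{lem:jsr-facts}(i) and convexity, there are a norm $q$ and $\beta<1$ with
$q((I+\bar\alpha B)x)\le\beta q(x)$ for $B\in\co(\cB)$. Writing $I+\alpha B$ as a
convex combination of $I$ and $I+\bar\alpha B$ gives~\eqref{eq:norm} with
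$a=(1-\beta)/\bar\alpha$. Since $e^{tB}=\lim_k(I+tB/k)^k$, we obtain
$q(e^{tB}x)\le e^{-at}q(x)$, which proves stability.
\end{proof}

For nonsingular modes, stability and its failure both give strict JSR
inequalities.

\begin{lemma}
\label{lem:step}
Let $\cB$ consist of $M$ nonsingular matrices. If $\cB$ is stable, then
$\rho(I+\alpha\cB)<1$ for all sufficiently small $\alpha>0$. Otherwise,
$\rho(I+\alpha\cB)>1$ for every $\alpha>0$.
\end{lemma}
\begin{proof}
Let $\cB$ be stable, choose $T>0$ with $Ce^{-\lambda T}\le1/4$, and set
$k=\lceil T/\alpha\rceil$ and $L=\max_i\|B_i\|$. By telescoping, a product of $k$
factors $I+\alpha B_i$ differs from the corresponding product of factors
$e^{\alpha B_i}$ by at most $k\alpha^2L^2e^{k\alpha L}=O(\alpha)$. For small
$\alpha$, all these products therefore have norm at most $1/2$.

For the second claim, suppose that $\rho(I+\alpha\cB)\le1$. We show that
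$\rho(I+\frac\alpha2\cB)<1$, so that $\cB$ is stable by \Cref{lem:norm}. Put $\cB$
in block triangular form with irreducible diagonal families. The diagonal blocks
are nonsingular. By \Cref{lem:jsr-facts}(ii) and (iii), it suffices to treat one
diagonal family, in an operator norm $|\cdot|$ for which every
$A_i:=I+\alpha B_i$ satisfies $|A_i|\le1$.

The eigenvalues of $A_i$ lie in the closed unit disc and differ from one. Thus
$\bar A_i:=(I+A_i)/2$ has spectral radius below one, and there is $\ell$ with
$|\bar A_i^\ell|\le1/2$ for all $i$. In a product of $M\ell$ factors $\bar A_i$,
some index occurs at least $\ell$ times. Keep $\ell$ of its occurrences and expand
the other factors. This writes the product as the average of $2^{(M-1)\ell}$
matrices of norm at most one, one of which is $\bar A_i^\ell$. Every such product
thus has norm at most $1-2^{-(M-1)\ell-1}$, as required.
\end{proof}

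\subsection{Discounted Markov decision processes}

A Markov decision process (MDP) has finite sets $\mathcal S$ and $\mathcal A$ of
states and actions, transition probabilities $P(s'\mid s,a)$, rewards $R(s,a)$,
and a discount factor $\gamma\in(0,1)$. Its Bellman operator is
\[
  F(Q)(s,a):=R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\max_{a'}Q(s',a').
\]
The set of deterministic policies is $\Theta$, and $(\Pi^\pi Q)(s):=Q(s,\pi(s))$
for $\pi\in\Theta$. The feature matrix $\Phi$ has rows $\phi(s,a)^\top$, and
$\Phi\theta$ approximates the optimal Q-function $Q^\star$. A stochastic policy
$\mu$ is \emph{$\epsilon$-soft} if $\mu(a\mid s)\ge\epsilon/|\mathcal A|$
everywhere. The policy $\pi^\epsilon$ follows $\pi$ with probability $1-\epsilon$
and otherwise acts uniformly. Given a full-support state distribution $\nu$, we
set $D_\mu:=\diag(\nu(s)\mu(a\mid s))$.

\subsection{Turing machines}

A configuration of a Turing machine consists of any control state and any
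contents of a two-way infinite tape. The tape need not be eventually blank. The
machine is \emph{immortal} if it runs forever from some configuration, and
\emph{mortal} otherwise.

\begin{theorem}[Hooper~\citep{hooper1966}; see also~\citep{kari2008}]
\label{thm:hooper}
No algorithm decides whether a given Turing machine is mortal.
\end{theorem}

\section{Polynomial constraints on lossless trajectories}
\label{sec:compiler}

A small example shows the mechanism. Consider
\[
  \dot h=-un,\qquad \dot x_1=-x_2+n,\qquad \dot x_2=x_1,\qquad
  \dot n=-n+uh-x_1,\qquad u(t)\in[1,2].
\]
Only $n$ is damped. If $n\equiv0$, then $h$ is constant, $(x_1,x_2)$ rotates, and
$x_1=uh$. The last equation keeps $x_1$ between $h$ and $2h$, which is compatible
with the rotation only for the zero trajectory. Hence this system is stable. The
coordinate $n$ has turned the range of $u$ into a constraint on the state. We now
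impose general constraints in the same way.

\begin{definition}
A \emph{polynomial system} $\cP$ consists of integers $N\ge2N_0$, a compact box
$Z\subset\R^N$ with rational endpoints, and finitely many polynomial equations in
$z\in\R^N$ with rational coefficients. A \emph{solution} is a Lipschitz curve
$z:[0,\infty)\to Z$ that satisfies these equations at all times and obeys
\begin{equation}
  \dot z_i=z_{N_0+i},\qquad i=1,\ldots,N_0 .
  \label{eq:integrators}
\end{equation}
It is a \emph{$K$-solution} if every coordinate is $K$-Lipschitz and at most $K$
in absolute value. The coordinates with index above $N_0$ are called \emph{free}.
\end{definition}

We say that $\cP$ is in \emph{normal form} if, apart
from~\eqref{eq:integrators}, it has only
\begin{itemize}
  \item \emph{interval constraints} $a^-\le v^\top z\le a^+$, which include linear
  equations, the bounds that define $Z$, and the equation $z_o=1$ for a
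  distinguished free index $o$;
  \item \emph{product constraints} $z_iz_j=z_l$, in which $j$ is free.
\end{itemize}

\begin{lemma}
\label{lem:normal}
Given a polynomial system $\cP$ of degree at most four and an integer $K\ge1$, one
can compute a system $\cP'$ in normal form with the following properties. Every
solution of $\cP'$ restricts to a solution of $\cP$, and every $K$-solution of
$\cP$ extends to a $4K^4$-solution of $\cP'$. The numbers of coordinates and
constraints of $\cP'$ depend only on those of $\cP$.
\end{lemma}
\begin{proof}
Append a free coordinate with range $[-K^4,K^4]$ for every monomial of degree at
most four. Let $o$ index the constant monomial, and impose $z_o=1$. Every other
monomial is a variable times a monomial of lower degree; impose this as a product
constraint. The equations of $\cP$ are now linear. Along a $K$-solution, each
monomial is bounded by $K^4$ and is $4K^4$-Lipschitz.
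\end{proof}

Fix a system $\cP$ in normal form with $N_\times$ product constraints, and an
integer $K\ge1$. Set
\[
  Y:=NK+2(N_\times+1)K^2 .
\]
The state of our SLS has coordinates $x_1,\ldots,x_N$, a scale $h$, a reservoir
$y$, and some \emph{residual} coordinates. We think of $z$ as
$(x_1,\ldots,x_N)/h$, and we treat $0\le y/h\le Y$ as one more interval
constraint, with $v=e_y$. Each interval constraint gets its own residual
coordinate, with basis vector $n$. Each product constraint gets two, with basis
vectors $n$ and $n'$. Let $J$ be the orthogonal projection onto all the residual
coordinates.

The system matrix is $-J$ plus the sum of the following skew-symmetric terms:
\begin{align}
  &e_i\wedge e_{N_0+i}
  &&\text{for each }i\le N_0,
  \label{eq:term-int}\\
  &u\,(e_i\wedge e_y),\quad u\in[-1,1],
  &&\text{for each free }i,
  \label{eq:term-free}\\
  &u\,(n\wedge e_h)-n\wedge v,\quad u\in[a^-,a^+],
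  &&\text{for each interval constraint},
  \label{eq:term-interval}\\
  &u\,(e_j+n)\wedge(e_o+n')-n\wedge e_i+n'\wedge e_l,\quad u\in[-K,K],
  &&\text{for each product constraint}.
  \label{eq:term-product}
\end{align}
Each term has its own parameter $u$. Let $\cB$ be the finite family obtained by
putting every parameter at an endpoint of its interval. Then $\co(\cB)$ is
obtained by letting the parameters range over their intervals. After the
intervals are centered and rescaled, the family has the form
\begin{equation}
  \cB=\{B(u):u\in\{-1,1\}^r\},
  \qquad
  B(u):=B_0+\sum_{j=1}^r u_j\,(b_j\wedge c_j)\in\R^{m\times m},
  \label{eq:family}
\end{equation}
with rational $B_0,b_j,c_j$. The integers $m$ and $r$ depend only on $N$, $N_0$,
and the numbers of constraints.

\begin{proposition}
\label{prop:compiler}
The family $\cB$ is dissipative, and it has the following properties.
\begin{enumerate}[label=(\roman*)]
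  \item Along every lossless trajectory, $h$ is a nonzero constant and
  $z:=(x_1,\ldots,x_N)/h$ is a solution of $\cP$.
  \item If $\cP$ has a $K$-solution, then $\cB$ has a lossless trajectory.
\end{enumerate}
\end{proposition}
\begin{proof}
The symmetric part of every mode is $-J$, so $\cB$ is dissipative. At a state with
$Jx=0$, the terms \eqref{eq:term-int}--\eqref{eq:term-product} contribute the
respective velocities
\begin{align}
  &x_{N_0+i}\,e_i-x_i\,e_{N_0+i},\label{eq:vel-int}\\
  &uy\,e_i-ux_i\,e_y,\label{eq:vel-free}\\
  &(uh-v^\top x)\,n,\label{eq:vel-interval}\\
  &(ux_o-x_i)\,n+(x_l-ux_j)\,n'+ux_o\,e_j-ux_j\,e_o.\label{eq:vel-product}
\end{align}

(i) None of these velocities has an $h$-component, so $h$ is constant. The
residual coordinates vanish identically, so their derivatives vanish almost
everywhere. By~\eqref{eq:vel-interval}, each interval constraint gives
$v^\top x=uh$ for some $u\in[a^-,a^+]$. If $h=0$, the bounds on the individual
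coordinates then force $x_1=\cdots=x_N=y=0$, and the trajectory is zero. Hence
$h\ne0$, and $z$ satisfies the interval constraints. In particular, $x_o=h$.

For a product constraint, the two residual components of~\eqref{eq:vel-product}
now give $u=z_i$ and $z_l=uz_j$. Thus $z_iz_j=z_l$. All these constraints hold
almost everywhere, and hence everywhere by continuity. Since $j$ and $o$ are free,
only~\eqref{eq:vel-int} moves a coordinate $i\le N_0$, which
gives~\eqref{eq:integrators}. Finally, $z$ is Lipschitz because the state and the
modes are bounded.

(ii) Let $z$ be a $K$-solution. Define a curve $x$ by $x_i=z_i$, $h=1$, $Jx=0$,
and
\[
  y=\sqrt{Y^2-\|z\|^2}\ \ge\ Y-\|z\|\ \ge\ 2(N_\times+1)K^2 .
\]
This curve is Lipschitz and has constant norm. Choose $u=v^\top x$
in~\eqref{eq:term-interval} and $u=z_i$ in~\eqref{eq:term-product}. These values
are admissible, and they make every residual velocity zero.

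For a free index $i$, let $f_i$ be the total contribution of the
velocities~\eqref{eq:vel-int} and~\eqref{eq:vel-product} to coordinate $i$. Then
$|f_i|\le K+2N_\times K^2$. In~\eqref{eq:term-free}, choose $u=(\dot z_i-f_i)/y$,
which lies in $[-1,1]$. For the resulting relaxed signal, $B(t)x$ and $\dot x$
agree almost everywhere in every coordinate except possibly $y$. Both vectors are
orthogonal to $x$, the first because $Jx=0$ and the second because $\|x\|$ is
constant. Since $y\ne0$, they also agree in the $y$-coordinate. Thus $x$ is a
lossless trajectory.
\end{proof}

\section{A polynomial system for immortality}
\label{sec:machine}

This section associates with each Turing machine $\TM$ a polynomial system whose
size does not depend on $\TM$. We first describe one machine step by polynomial
equations in real and integer variables.

Number the control states by nonnegative integers, and let the alphabet be
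$\{0,\ldots,\kappa-1\}$. A configuration is a control state together with two
infinite words. The first lists the cells to the left of the head, read outward,
and the second starts at the head and runs to the right. The machine is a finite
list of \emph{rules}
\begin{equation}
  (i,\ v_1\omega_1,\ v_2\omega_2)\longmapsto(i',\ v_3\omega_1,\ v_4\omega_2),
  \label{eq:rule}
\end{equation}
where $v_1,\ldots,v_4$ are given finite words and $\omega_1,\omega_2$ are
arbitrary infinite words. An instruction that overwrites $l$ by $l'$ and moves
right has $(v_1,\ldots,v_4)=(\varnothing,l,l',\varnothing)$. One that moves left
gives the rules $(l'',l,\varnothing,l''l')$, one for each letter $l''$.

For a letter $l$, set $f_l(\xi):=(2l+\xi)/(2\kappa)$. The images $f_l([0,1])$ are
disjoint subintervals of $[0,1]$. For a word $v=l_1\cdots l_k$, write
\[
  f_v(\xi):=f_{l_1}\circ\cdots\circ f_{l_k}(\xi)=\frac{\beta_v+\xi}{\lambda_v},
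  \qquad \lambda_v:=(2\kappa)^k,
\]
where $\beta_v$ is a nonnegative integer. Encode an infinite word by
$\enc(l_1l_2\cdots):=\sum_{k\ge1}2l_k(2\kappa)^{-k}\in[0,1]$. To decode an
arbitrary $\xi\in[0,1]$, output $l$ and continue with $f_l^{-1}(\xi)$ if
$\xi\in f_l([0,1])$, and output $000\cdots$ if there is no such $l$. Call the
resulting infinite word $\dec(\xi)$. Then
\begin{equation}
  \enc(v\omega)=f_v(\enc(\omega)),
  \qquad
  \dec(f_v(\xi))=v\dec(\xi)\quad\text{for every }\xi\in[0,1].
  \label{eq:enc-dec}
\end{equation}

The \emph{code} of the rule~\eqref{eq:rule} is the integer vector
$(i,i',\lambda_{v_1},\beta_{v_1},\ldots,\lambda_{v_4},\beta_{v_4})$ of length ten.
Let $\mathcal C$ be the set of codes, and let $W\ge2$ be an integer larger than
all their entries. Define
\[
  \Gamma:=(W^{10})!,
  \qquad
  \langle\tau\rangle:=1+\sum_{j=1}^{10}\tau_jW^{j-1},
  \qquad
  \Lambda:=\prod_{\tau\in\mathcal C}(1+\Gamma\langle\tau\rangle).
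\]
Let $\mathcal W\subset\R^{19}$ be the box of vectors $w=(X,X',\xi,\tau)$ with
\[
  X,X'\in[0,W-1]^3,\qquad \xi\in[0,1]^2,\qquad
  \tau\in[0,W-1]^{10}\times[0,\Lambda].
\]
We index the entries of $X$ and $X'$ by $0,1,2$, and we write $H(w)=0$ for the
seven quadratic equations
\begin{equation}
\begin{gathered}
  X_0=\tau_1,\qquad \tau_3X_1=\tau_4+\xi_1,\qquad \tau_5X_2=\tau_6+\xi_2,\\
  X_0'=\tau_2,\qquad \tau_7X_1'=\tau_8+\xi_1,\qquad \tau_9X_2'=\tau_{10}+\xi_2,\\
  \tau_{11}\,(1+\Gamma\langle\tau\rangle)=\Lambda .
\end{gathered}
\label{eq:step}
\end{equation}
A \emph{step} is a point $w\in\mathcal W$ with $H(w)=0$ and $\tau\in\mathbb Z^{11}$.

\begin{lemma}
\label{lem:steps}
The machine $\TM$ is immortal if and only if there is an infinite sequence of
steps $w^{(k)}$ with $X'^{(k)}=X^{(k+1)}$ for all $k$.
\end{lemma}
\begin{proof}
Given an infinite run, let $X^{(k)}$ consist of the control state and the
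encodings of the two words at time $k$, and let $X'^{(k)}=X^{(k+1)}$. Let
$\tau_1,\ldots,\tau_{10}$ be the code of the rule applied at that time. Set
$\xi=(\enc(\omega_1),\enc(\omega_2))$ and
$\tau_{11}=\Lambda/(1+\Gamma\langle\tau\rangle)$. By~\eqref{eq:enc-dec}, this is a
step.

Conversely, the integers $1+j\Gamma$ with $1\le j\le W^{10}$ are pairwise coprime.
Indeed, a prime that divides two of them divides $(j-j')\Gamma$. It therefore
divides $\Gamma$, which is impossible. Moreover, $\langle\cdot\rangle$ maps
$\{0,\ldots,W-1\}^{10}$ bijectively onto $\{1,\ldots,W^{10}\}$. In any step, the
last equation of~\eqref{eq:step} thus forces
$(\tau_1,\ldots,\tau_{10})\in\mathcal C$. By the other equations
and~\eqref{eq:enc-dec}, the corresponding rule maps $(X_0,\dec(X_1),\dec(X_2))$ to
$(X_0',\dec(X_1'),\dec(X_2'))$. A sequence of steps as in the statement therefore
decodes to an infinite run.
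\end{proof}

We now chain the steps in continuous time and enforce integrality. Introduce a
clock $(\cc,\sn)\in[-1,1]^2$, gates $g_+,g_-\in[0,1]$, registers $w\in\mathcal W$
and $p\in[0,W-1]^3$, and complex variables $\zeta_1,\ldots,\zeta_{11}$ with real
and imaginary parts in $[-1,1]$. The system $\cP_\TM$ is
\begin{gather}
  \dot\cc=-\sn,\qquad \dot\sn=\cc,\qquad \cc^2+\sn^2=1,\qquad
  g_+-g_-=\sn,\qquad g_+g_-=0,
  \label{eq:clock}\\
  g_+\dot w=0,\qquad g_+H(w)=0,\qquad
  g_+\{2p-(1+\cc)X-(1-\cc)X'\}=0,\qquad g_-\dot p=0,
  \label{eq:registers}\\
  \dot\zeta_j=4\mathrm i\,g_+^2\tau_j\zeta_j,\qquad g_-(\zeta_j-1)=0,
  \qquad j=1,\ldots,11 .
  \label{eq:integrality}
\end{gather}
Set $K:=24(W+\Lambda)^2$. We treat each of the $46$ real derivatives as a further
coordinate with range $[-K,K]$. Then $\cP_\TM$ is a polynomial system of degree
four with $N_0=46$ and $N=94$. Only its coefficients and its box depend on $\TM$.

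\begin{lemma}
\label{lem:machine}
If $\TM$ is immortal, then $\cP_\TM$ has a $K$-solution. If $\TM$ is mortal, then
$\cP_\TM$ has no solution. In neither case does $\cP_\TM$ have a real-analytic
solution.
\end{lemma}
\begin{proof}
Consider any solution. After an initial time segment is discarded,
\eqref{eq:clock} gives $\cc=\cos t$, $\sn=\sin t$, and $g_\pm=\max\{\pm\sin t,0\}$.
In particular, the solution is not real analytic. Set
\[
  I_k^+:=[2k\pi,(2k+1)\pi],\qquad I_k^-:=[(2k+1)\pi,(2k+2)\pi].
\]
By~\eqref{eq:registers} and continuity, $w$ has a constant value $w^{(k)}$ on
$I_k^+$, with $H(w^{(k)})=0$. On that interval $p$ moves from $X^{(k)}$ to
$X'^{(k)}$. On $I_k^-$ the register $p$ is constant, so $X'^{(k)}=X^{(k+1)}$.
By~\eqref{eq:integrality}, $\zeta_j=1$ on every $I_k^-$. For $k\ge1$, integrating
over $I_k^+$ therefore gives
\[
  1=\exp\Bigl(4\mathrm i\,\tau_j^{(k)}\int_0^\pi\sin^2t\,dt\Bigr)
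   =\exp\bigl(2\pi\mathrm i\,\tau_j^{(k)}\bigr).
\]
Thus $w^{(1)},w^{(2)},\ldots$ are steps, and $\TM$ is immortal by
\Cref{lem:steps}.

Conversely, let $\TM$ be immortal and take the steps $w^{(k)}$ from
\Cref{lem:steps}. Use the clock and the gates above, and define
\begin{align*}
  &\text{on }I_k^+: &
  w&=w^{(k)}, &
  p&=\tfrac{1+\cc}2X^{(k)}+\tfrac{1-\cc}2X^{(k+1)},\\
  &\text{on }I_k^-: &
  w&=\tfrac{1-\cc}2w^{(k)}+\tfrac{1+\cc}2w^{(k+1)}, &
  p&=X^{(k+1)} .
\end{align*}
Let $\zeta_j(t)=\exp\bigl(4\mathrm i\,\tau_j^{(k)}\int_{2k\pi}^tg_+^2\bigr)$ on
$I_k^+$, and let $\zeta_j=1$ on $I_k^-$. The pieces agree at the endpoints, where
the derivatives of $w$, $p$, and $\zeta_j$ vanish. They stay in the prescribed
boxes and satisfy \eqref{eq:registers} and~\eqref{eq:integrality}. All their
coordinates, with their first two derivatives on each piece, are bounded by
$8(W+\Lambda)+16(W+\Lambda)^2\le K$. This is a $K$-solution.
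\end{proof}

\section{Undecidability of stability under arbitrary switching}
\label{sec:main}

Combining the last two sections gives the main result.

\begin{theorem}
\label{thm:main}
There are absolute constants $m$ and $r$, and an algorithm that maps each Turing
machine $\TM$ to a rational family $\cB_\TM$ of the form~\eqref{eq:family}, such
that the following statements hold.
\begin{enumerate}[label=(\roman*)]
  \item The family $\cB_\TM$ is dissipative, and every matrix in $\co(\cB_\TM)$ is
  Hurwitz.
  \item If $\TM$ is mortal, then $\cB_\TM$ is stable, and
  $\rho(I+\alpha\cB_\TM)<1$ for all sufficiently small $\alpha>0$.
  \item If $\TM$ is immortal, then some switching signal has a trajectory that is
  bounded away from zero, and $\rho(I+\alpha\cB_\TM)>1$ for every $\alpha>0$.
\end{enumerate}
Consequently, asymptotic stability of~\eqref{eq:sls} under arbitrary switching is
undecidable, even for families of at most $2^r$ rational $m\times m$ matrices that
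satisfy (i). The same is true of the existence of $\alpha>0$ with
$\rho(I+\alpha\cB)<1$.
\end{theorem}
\begin{proof}
Put $\cP_\TM$ in normal form by \Cref{lem:normal}. Let $\cB_\TM$ be the family of
\Cref{prop:compiler} for this system, with $4K^4$ in place of $K$. It is
computable from $\TM$ and dissipative, and its size does not depend on $\TM$. By
\Cref{prop:compiler,lem:machine}, it has a lossless trajectory if and only if
$\TM$ is immortal.

Let $B\in\co(\cB_\TM)$. By dissipativity, its eigenvalues have nonpositive real
parts. If one lay on the imaginary axis, then $\dot x=Bx$ would have a nonzero real
solution that is periodic, possibly constant. The norm of this solution is
periodic and nonincreasing, so the solution is lossless. It is also real analytic.
\Cref{prop:compiler}(i) would then give a real-analytic solution of $\cP_\TM$,
contrary to \Cref{lem:machine}. This proves (i).

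In particular, the modes are nonsingular. Statements (ii) and (iii) now follow
from \Cref{lem:lossless,lem:step}, and undecidability follows from
\Cref{thm:hooper}.
\end{proof}

Every stable family has a JSR certificate and a homogeneous polynomial common
Lyapunov function. The theorem shows that neither can be bounded effectively.

\begin{corollary}
\label{cor:no-bound}
No computable function $f:\mathbb N\to\{1,2,\ldots\}$ has either of the following
properties, where $L$ is the bit length of $\cB_\TM$.
\begin{enumerate}[label=(\roman*)]
  \item Every stable $\cB_\TM$ satisfies $\rho(I+\alpha\cB_\TM)<1$ for some
  $\alpha\ge1/f(L)$.
  \item Every stable $\cB_\TM$ has a homogeneous polynomial $V$ of degree at most
  $f(L)$ with $V(x)>0$ and $\nabla V(x)^\top Bx<0$ for all $x\ne0$ and
  $B\in\cB_\TM$.
\end{enumerate}
\end{corollary}
\begin{proof}
Assume (i) and set $\alpha=1/f(L)$. By \Cref{lem:norm,thm:main},
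$\rho(I+\alpha\cB_\TM)$ is below one if $\TM$ is mortal and above one otherwise.
By \Cref{lem:jsr-facts}(iv), each of these inequalities has a finite witness that
can be checked exactly. Searching for both kinds of witness would decide
mortality.

Assume (ii). The existence of $V$ of degree at most $f(L)$ implies stability, so
it would be equivalent to stability. It is a first-order statement about the real
field and is decidable by Tarski's theorem~\citep{tarski1951}. This contradicts
\Cref{thm:main}.
\end{proof}

\section{Q-learning with linear function approximation}
\label{sec:lql}

We now turn to linear Q-learning (LQL). Fix rational $\gamma,\epsilon\in(0,1)$.
When states are drawn from $\nu$ and actions from a behavior policy $\mu_k$, the
mean recursion is
\begin{equation}
  \theta_{k+1}=\theta_k+\alpha\Phi^\top D_{\mu_k}\{F(\Phi\theta_k)-\Phi\theta_k\}.
  \label{eq:mean}
\end{equation}
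Suppose that the rewards vanish, so that $\theta=0$ represents $Q^\star=0$ exactly.
Under $\epsilon$-greedy exploration, \eqref{eq:mean} is an SLS in which the greedy
policy selects a mode from
\[
  \mathcal A_\alpha^{\rm LQL}
  :=\bigl\{I+\alpha\Phi^\top D_{\pi^\epsilon}(\gamma P\Pi^\pi-I)\Phi:
  \pi\in\Theta\bigr\}.
\]

Our MDPs have two actions and are built from two components. We give each state a
positive weight, and $\nu$ is the normalized weight. Let $K_0$ be a large integer,
chosen last.

The first component is a set of $2m$ absorbing \emph{sink} states with zero
reward. Their features are $\pm K_0e_i$ under both actions, and each has weight
$1/(2(1-\gamma)K_0^2)$. Together they contribute $-\theta$ to the unnormalized
mean update.

The second component is a state-action pair \emph{of type $(b,c)$}. It has feature
$b$ and moves to a random sink whose expected feature is $v=(b+c)/\gamma$. For
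rational $v$ and $K_0\ge\|v\|_1$, this can be done with rational probabilities:
put mass $|v_i|/K_0$ on the sink with feature $\operatorname{sign}(v_i)K_0e_i$, and
divide the rest equally between $\pm K_0e_1$. If the pair has reward $R$, its mean
update is
\[
  b\,(R+\gamma v^\top\theta-b^\top\theta)=b\,(R+c^\top\theta).
\]

\begin{lemma}
\label{lem:realize}
Given a rational family~\eqref{eq:family}, one can compute a rational MDP with
$r+3m$ states, two actions, and zero rewards, together with a full-support $\nu$,
features $\Phi$ of full column rank $m$, and $\lambda>0$, such that the following
statements hold.
\begin{enumerate}[label=(\roman*)]
  \item Every possible next state $s'$ has the same feature $\phi(s')$ under both
  actions, and every sample matrix
  $\widehat B:=\phi(s,a)\{\gamma\phi(s')-\phi(s,a)\}^\top$ has norm at most $1/2$.
  \item As the behavior policy ranges over the $\epsilon$-soft policies,
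  $\E[\widehat B]$ ranges exactly over $\lambda\co(\cB)$. Moreover,
  $\mathcal A_\alpha^{\rm LQL}=I+\alpha\lambda\cB$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with the sinks. For each $j\le r$, add a state of weight $2/(1-\epsilon)$
whose actions have types $(b_j,c_j)$ and $(c_j,b_j)$. An $\epsilon$-soft policy
takes the first action with probability $(1+(1-\epsilon)u_j)/2$ for some
$u_j\in[-1,1]$, and the policies $\pi^\epsilon$ give $u_j=\pm1$. This state
contributes the matrix
\[
  \frac{b_jc_j^\top+c_jb_j^\top}{1-\epsilon}+u_j\,(b_j\wedge c_j).
\]
Set $C:=B_0+I-(1-\epsilon)^{-1}\sum_j(b_jc_j^\top+c_jb_j^\top)$. For each $i\le m$,
add a state of weight one whose two actions have type $(e_i,C^\top e_i)$. These
states contribute $C$ in total, and they give $\Phi$ full column rank. All the
contributions sum to $B(u)$. Finally, normalize the weights, and multiply all
features by a small positive rational number so that $\|\widehat B\|\le1/2$. These
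two operations multiply $B(u)$ by a constant $\lambda>0$.
\end{proof}

\begin{theorem}
\label{thm:jsr-q}
For all rational $\gamma,\epsilon\in(0,1)$, it is undecidable whether
$\rho(\mathcal A_\alpha^{\rm LQL})<1$ for some $\alpha>0$. It is also undecidable
whether there is a step-size for which~\eqref{eq:mean} converges to zero from every
$\theta_0$ under every sequence of $\epsilon$-soft policies. Both statements hold
for rational instances with two actions, zero rewards, and fixed numbers of states
and features.
\end{theorem}
\begin{proof}
Apply \Cref{lem:realize} to $\cB_\TM$. If $\TM$ is mortal, then the JSR is below
one for small $\alpha$ by \Cref{thm:main}, and~\eqref{eq:norm} gives convergence.
If $\TM$ is immortal, then the JSR exceeds one for every $\alpha>0$. By
\Cref{lem:jsr-facts}(iv), some periodic sequence of policies $\pi^\epsilon$ then
makes~\eqref{eq:mean} diverge from some $\theta_0$. Now apply \Cref{thm:hooper}.
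\end{proof}

In these instances the switching comes from the sampling weights. The
deterministic recursions in~\citep{lee2026} instead use a fixed state-action
distribution $d$, with $D=\diag(d)$. They are
\begin{equation}
  \theta_{k+1}=\theta_k+\alpha G\{F(\Phi\theta_k)-\Phi\theta_k\},
  \label{eq:fixed}
\end{equation}
where $G=\Phi^\top D$ for LQL, and
$G=\Phi^\top D+(\delta\bar c-\Phi^\top D\mathbf 1)d^\top$ with
$\Phi\bar c=\mathbf 1$ for corrected LQL. Here the Bellman maximum can imitate a
saturated linear system $x_{k+1}=\operatorname{sat}(Ax_k)$, where
$\operatorname{sat}$ clips each coordinate to $[-1,1]$. By~\citep{bbkt2001}, it is
undecidable for rational $A$ whether all trajectories of such a system converge
to zero. The next statement is a consequence of that theorem.

\begin{proposition}
\label{prop:fixed}
For every rational $\gamma\in(0,1)$, it is undecidable, given a rational MDP and
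rational $\Phi$, $d$, $\alpha$, and $\theta^\star$, whether LQL
in~\eqref{eq:fixed} converges to $\theta^\star$ from every $\theta_0$. The same
holds for corrected LQL with $\alpha\delta(1-\gamma)=1/2$.
\end{proposition}
\begin{proof}
For $\theta=(h,x)$, with maxima taken coordinatewise, define
\[
  T(h,x):=\bigl(1,\ \max\{Ax+h\mathbf 1,0\}-\max\{Ax-h\mathbf 1,0\}-h\mathbf 1\bigr).
\]
Since $T(1,x)=(1,\operatorname{sat}(Ax))$, all orbits of $T$ converge to $(1,0)$
exactly when all trajectories of the saturated system converge to zero. Write
\[
  T(\theta)-\theta=v+C\theta+\sum_jb_j\max\{c_j^\top\theta,0\}.
\]

Sample actions uniformly, and add the following states of weight one to the sinks.
For each $j$, add a state whose actions have types $(c_j/\gamma,0)$ and $(0,0)$. It
contributes zero. Add also a state with feature $b_j$ under both actions that moves
deterministically to the previous one. It contributes
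$b_j\max\{c_j^\top\theta,0\}-b_jb_j^\top\theta$. With $C':=C+I+\sum_jb_jb_j^\top$,
add for each $i$ a state whose actions have type $(e_i,C'^\top e_i)$ and reward
$v_i$. All other rewards are zero. Finally, add a state whose actions have type
$(b,0)$, with $b$ chosen so that the mean feature is zero. If $\alpha$ is the total
weight, then LQL is the iteration of $T$.

For corrected LQL, append a constant feature with coefficient $\theta^0$. The
original features have mean zero, so $\Phi^\top D\mathbf 1=\bar c$ and
$G=\Phi^\top D+(\delta-1)\bar cd^\top$. The original coordinates still follow $T$.
The new one obeys $\theta^0_{k+1}=\theta^0_k/2+g(h_k,x_k)$ for a continuous
piecewise affine function $g$ with rational coefficients. It converges to
$2g(1,0)$ whenever $(h_k,x_k)\to(1,0)$, which completes the reduction.
\end{proof}

\section{Sampled stochastic heavy-ball Q-learning}
\label{sec:sampled}

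This section shows that the same dichotomy governs the sampled recursion in
\Cref{alg:sampled}. As in~\citep{lee2026}, the momentum coefficient is the
step-size times a gain $\eta\ge0$, and $\eta=0$ gives ordinary LQL. We fix any
deterministic step-sizes with
\begin{equation}
  0<\alpha_k\le1,\qquad \sum_k\alpha_k=\infty,\qquad \sum_k\alpha_k^2<\infty .
  \label{eq:rm}
\end{equation}

\begin{algorithm}[H]
\caption{Sampled heavy-ball LQL with $\epsilon$-soft exploration}
\label{alg:sampled}
\begin{algorithmic}
\Require $\theta_{-1},\theta_0\in\R^m$, step-sizes $\alpha_k$, gain $\eta\ge0$, features $\Phi$, and state distribution $\nu$
\For{$k=0,1,2,\ldots$}
  \State Choose an $\epsilon$-soft policy $\mu_k$, possibly depending on the past
  \State Draw $s_k\sim\nu$, $a_k\sim\mu_k(\cdot\mid s_k)$, and $s_k'\sim P(\cdot\mid s_k,a_k)$
  \State $\Delta_k\gets R(s_k,a_k)+\gamma\max_{a}\phi(s_k',a)^\top\theta_k-\phi(s_k,a_k)^\top\theta_k$
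  \State $\theta_{k+1}\gets\theta_k+\alpha_k\Delta_k\phi(s_k,a_k)+\alpha_k\eta(\theta_k-\theta_{k-1})$
\EndFor
\end{algorithmic}
\end{algorithm}

On the instance obtained from $\cB_\TM$ by \Cref{lem:realize}, the update reads
\begin{equation}
  v_{k+1}=\alpha_k(\widehat B_k\theta_k+\eta v_k),
  \qquad v_k:=\theta_k-\theta_{k-1}.
  \label{eq:sampled}
\end{equation}
Here $\|\widehat B_k\|\le1/2$. The conditional mean $\bar B_k$ of $\widehat B_k$,
given the past and $\mu_k$, lies in $\lambda\co(\cB_\TM)$. The first lemma uses the
perturbed-state method of stochastic approximation~\citep{kushner2003}, together
with the weighted position-increment norm from~\citep{lee2026}.

\begin{lemma}
\label{lem:converges}
If $\TM$ is mortal, then $\theta_k\to0$ almost surely, for every initial pair and
every rule for choosing $\mu_k$.
\end{lemma}
\begin{proof}
Take $q$ and $a$ from \Cref{lem:norm} for $\lambda\cB_\TM$, and let $L>0$ bound the
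$q$-operator norms of the sample matrices. The martingale
$\sum_j\alpha_j(\widehat B_j-\bar B_j)$ is bounded in mean square, so its tails
\[
  E_k:=\sum_{j\ge k}\alpha_j(\widehat B_j-\bar B_j)
\]
exist and tend to zero almost surely. Fix such a sample path and set
$\psi_k:=(I+E_k)\theta_k$. Using~\eqref{eq:sampled} and
$E_{k+1}+\alpha_k\widehat B_k=E_k+\alpha_k\bar B_k$, we obtain
\[
  \psi_{k+1}=(I+\alpha_k\bar B_k)\psi_k
  +\alpha_k(E_{k+1}\widehat B_k-\bar B_kE_k)\theta_k
  +\alpha_k\eta(I+E_{k+1})v_k .
\]
For all large $k$ we have $q(\theta_k)\le2q(\psi_k)$, and hence
\begin{align*}
  q(\psi_{k+1})&\le(1-\tfrac34a\alpha_k)q(\psi_k)+2\eta\alpha_kq(v_k),\\
  q(v_{k+1})&\le2L\alpha_kq(\psi_k)+\eta\alpha_kq(v_k).
\end{align*}
Set $\omega:=a/(8L)$ and $V_k:=q(\psi_k)+\omega q(v_k)$. Since $\alpha_k\to0$, for
all large $k$ we get
\[
  V_{k+1}\le(1-\tfrac12a\alpha_k)q(\psi_k)+(2+\omega)\eta\alpha_kq(v_k)
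  \le(1-\tfrac12a\alpha_k)V_k .
\]
As $\sum_k\alpha_k=\infty$, it follows that $V_k\to0$, and thus $\theta_k\to0$.
\end{proof}

In the immortal case, a suitable behavior sequence keeps the iterates near a
lossless trajectory.

\begin{lemma}
\label{lem:fails}
If $\TM$ is immortal, then there are a deterministic sequence of $\epsilon$-soft
policies and an initial pair for which $\Pr(\theta_k\to0)<1$.
\end{lemma}
\begin{proof}
After rescaling time in a lossless trajectory, we have a solution of
$\dot x=B(t)x$ with $B(t)\in\lambda\co(\cB_\TM)$ and $\|x(t)\|=1$. Set
$t_k:=\sum_{j<k}\alpha_j$ and $x_k:=x(t_k)$. By \Cref{lem:realize}(ii), we can
choose deterministic policies $\mu_k$ so that $\bar B_k$ is the average of $B(t)$
over $[t_k,t_{k+1}]$. Since $\|B(t)\|\le1/2$,
\[
  x_{k+1}=(I+\alpha_k\bar B_k)x_k+r_k,\qquad \|r_k\|\le\alpha_k^2 .
\]
Dissipativity gives $\|I+\alpha_k\bar B_k\|^2\le1+\alpha_k^2$. Every product of
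consecutive matrices of this form thus has norm at most
$C:=\exp(\sum_k\alpha_k^2)$.

First restart the recursion at a time $\ell$ from
$\theta_\ell=\theta_{\ell-1}=x_\ell$. The error satisfies
\begin{equation}
  \theta_{k+1}-x_{k+1}=(I+\alpha_k\bar B_k)(\theta_k-x_k)
  +\alpha_k(\widehat B_k-\bar B_k)\theta_k+\alpha_k\eta v_k-r_k .
  \label{eq:tracking}
\end{equation}
Write $\|\cdot\|_{L^2}$ for the root-mean-square norm, and set
\[
  \sigma^2:=\sum_{k\ge\ell}\alpha_k^2,
  \qquad
  M_n:=\max_{\ell\le k\le n}\|\theta_k\|_{L^2}\in[1,\infty).
\]
We have $v_\ell=0$, and~\eqref{eq:sampled} gives
$\|v_{k+1}\|_{L^2}\le\alpha_k(1+2\eta)M_n$ for $\ell\le k<n$.
Unroll~\eqref{eq:tracking}. The matrices $\bar B_k$ are deterministic, so the
propagated martingale differences are orthogonal. Together with
$\sum_{k>\ell}\alpha_k\alpha_{k-1}\le\sigma^2$, this gives
\[
  \|\theta_n-x_n\|_{L^2}\le C\{\sigma+\eta(1+2\eta)\sigma^2+\sigma^2\}M_n .
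\]
Choose $\ell$ so large that the coefficient of $M_n$ is at most $1/3$. Then
$M_n\le1+M_n/3$, so $M_n\le3/2$ and $\|\theta_n-x_n\|_{L^2}\le1/2$ for all
$n\ge\ell$. On the event $\theta_n\to0$, one has $\|\theta_n-x_n\|\to1$. By Fatou's
lemma, the restarted recursion converges to zero with probability at most $1/4$.

Now suppose that the original recursion converges to zero almost surely from every
initial pair. It is linear, and its sample matrices do not depend on the initial
pair. By considering a basis, we see that almost surely it converges from all
initial pairs simultaneously. If $\eta>0$, each map
$(\theta_k,\theta_{k-1})\mapsto(\theta_{k+1},\theta_k)$ is invertible. If $\eta=0$,
each matrix $I+\alpha_k\widehat B_k$ is invertible and $\theta_{k-1}$ is
irrelevant. In both cases the restarted recursion is, on every sample path, the
continuation of some run from time zero. It would then converge almost surely,
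which is a contradiction.
\end{proof}

\begin{theorem}
\label{thm:sampled}
Fix rational $\gamma,\epsilon\in(0,1)$, a gain $\eta\ge0$, and step-sizes
satisfying~\eqref{eq:rm}. Given a rational MDP, features, and a state distribution,
it is undecidable whether $\Phi\theta_k\to Q^\star$ almost surely in
\Cref{alg:sampled} for every initial pair and every $\epsilon$-soft exploration
rule. This holds for two actions, fixed numbers of states and features, and $\Phi$
of full column rank with $Q^\star$ in its range.
\end{theorem}
\begin{proof}
On the instances above, $Q^\star=0$ and $\Phi$ has full column rank. By
\Cref{lem:converges,lem:fails}, the stated convergence holds exactly when $\TM$ is
mortal. The claim follows from \Cref{thm:hooper}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

This paper proved that stability of continuous-time SLSs under arbitrary switching
is undecidable in a fixed dimension with a fixed number of modes. The tabular
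guarantee for Q-learning, namely convergence under every sufficiently exploratory
behavior, therefore has no checkable exact characterization under linear function
approximation. Adding heavy-ball momentum with coefficient $\alpha_k\eta$ does not
change this.

The constants $m$ and $r$ are large and were not optimized, and the case of two
modes is not covered. The construction also needs switches of rank two. With a
fixed sampling distribution, changing the greedy action at one state changes a
mode by a matrix of rank at most one. Whether the JSR assumption
of~\citep{lee2026} is decidable within that smaller class is left open.

\appendix
\section{Auxiliary results}

\subsection{Relaxed signals}

\begin{lemma}
\label{lem:relaxation}
Let $\cB$ be a finite family.
\begin{enumerate}[label=(\roman*)]
  \item Every sequence of relaxed signals has a subsequence whose transition
  matrices converge locally uniformly to those of a relaxed signal.
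  \item The transition matrices of any relaxed signal are locally uniform limits
  of transition matrices of switching signals.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that relaxed signals $B^{(k)}$ converge weak-$*$ in $L^\infty$ to $B$.
Their transition matrices are uniformly bounded and uniformly Lipschitz on bounded
intervals, and they satisfy
\[
  U^{(k)}(t)=I+\int_0^tB^{(k)}(t')U^{(k)}(t')\,dt'.
\]
By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence that
converges locally uniformly. Its limit solves the same equation with $B$. That
solution is unique, so the whole sequence converges to it.

The relaxed signals form a bounded set defined by finitely many pointwise linear
inequalities. This set is weak-$*$ sequentially compact, which gives (i). For (ii),
divide time into intervals of length $1/k$. On each one, write the average of the
given signal as a convex combination of the modes, and apply each mode for the
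corresponding fraction of the interval. These switching signals converge weak-$*$
to the given signal as $k\to\infty$.
\end{proof}

\subsection{Standard JSR facts}

The following facts are proved in~\citep[Chapters~1 and~2]{jungers2009}. The second
equivalence in (iv) is a form of the Berger--Wang theorem~\citep{berger1992}.

\begin{lemma}
\label{lem:jsr-facts}
Let $\mathcal H$ be a finite family of real square matrices.
\begin{enumerate}[label=(\roman*)]
  \item For every $\beta>\rho(\mathcal H)$, there is a norm $q$ with
  $q(Ax)\le\beta q(x)$ for all $x$ and $A\in\mathcal H$.
  \item If the family is block triangular in a common basis, then its JSR is the
  largest JSR of its diagonal families.
  \item If the family is irreducible, meaning that it has no common invariant
  subspace other than zero and the whole space, then (i) also holds with
  $\beta=\rho(\mathcal H)$.
  \item One has $\rho(\mathcal H)<1$ if and only if, for some $k$, all products of
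  length $k$ have norm below one. One has $\rho(\mathcal H)>1$ if and only if some
  product has spectral radius above one.
\end{enumerate}
\end{lemma}

\end{document}
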